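\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tracy--Widom and Pearcey Universality at the Regular Edges and Cusps of Random Matrices of the Mar\v{c}enko--Pastur Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W_n=B_n+n^{-1}X_n^*A_nX_n$, where $X_n$ is a $p\times n$ matrix with $p\asymp n$, whose entries are i.i.d.\ standardized real or complex variables with all moments finite. The matrices $A_n$ and $B_n$ are deterministic, Hermitian and bounded, and $A_n$ is diagonal but may be indefinite. We find the local eigenvalue statistics at those square-root edges and cusps of the spectrum that are regular, in the sense that the denominators in the Mar\v{c}enko--Pastur equation stay away from zero. At such an edge, extreme or interior, the eigenvalues converge to the Airy process and the outermost one obeys the Tracy--Widom law. At such a cusp, throughout the critical window, the correlation functions converge to those of the Pearcey process or of its real counterpart. The same holds for sample covariance matrices with an arbitrary well-conditioned population covariance. The proof shows that the local statistics depend on $A_n$ only through three power sums at an edge and four at a cusp, and uses this freedom to extract a Gaussian component of order one.
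\\
\noindent{\bf Keywords}: Random Matrix Theory, Mar\v{c}enko--Pastur equation, Tracy--Widom law, Pearcey process, universality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_n$ be a $p\times n$ matrix of i.i.d.\ variables with mean $0$ and variance $1$, let $A_n$ be real and diagonal, and let $B_n$ be Hermitian. The matrix
\[
W_n=B_n+n^{-1}X_n^*A_nX_n
\]
is the original model of \citet{MP}. In statistics it describes a sample covariance matrix regularized by $B_n$. Suppose that $p/n\to\gamma$ and that the spectral distributions of $A_n$ and $B_n$ tend to $\mathcal A$ and $\mathcal B$. Then the spectral distribution of $W_n$ tends to a law $F$ \citep{MP,SB}. Writing $m_\mu(z)=\int(x-z)^{-1}d\mu(x)$ for the Stieltjes transform, $F$ is determined by
\begin{equation}\label{eq:MP}
m_F(z)=m_{\mathcal B}\Big(z-\gamma\int\frac{u\,d\mathcal A(u)}{1+um_F(z)}\Big),\qquad z\in\mathbb C^+ .
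\end{equation}

\citet{SC} analyzed $F$ for $B_n=0$, and \citet{Li} did so for general $\mathcal B$. Li describes the support of $F$ through the function
\[
x(h)=h+\gamma\int\frac{u\,d\mathcal A(u)}{1+um_{\mathcal B}(h)}
\]
and proves that each local extremum of $x$ is an edge where the density vanishes like a square root. His computation shows that the only other critical points are cubic. These correspond to cusps, where two components of the support meet. The interest of such an analysis lies in what it predicts for individual eigenvalues: Tracy--Widom fluctuations at the edges and Pearcey statistics at the cusps.

For $B_n=0$ the prediction at the edges is known. The complex Gaussian case is due to \citet{EK} and \citet{HHNa}. General entries are treated by \citet{BPZ}, \citet{LS} and \citet{KY}, and indefinite $A_n$ by \citet{FJ}. Recent extensions include dependent coordinates \citep{CL} and noncentral data \citep{HHB}. Sums of Haar-rotated matrices are treated by \citet{JP}. If $B_n\ne0$ and $A_n\ge0$, the distribution function of the largest eigenvalue can be rewritten in terms of a separable covariance matrix, whose top edge is studied by \citet{Yang} and \citet{DY}. This rewriting does not apply to indefinite $A_n$ or to general interior edges.

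Less is known at cusps. The Pearcey process was found by \citet{BH}; see also \citet{TW}. Its universality was proved for Wigner-type matrices by \citet{EKS} and \citet{CEKS}, and for correlated matrices by \citet{EHR}. These works assume a flatness condition, which fails for the linearization of $W_n$ because its diagonal blocks are not random. For sample covariance matrices, the Pearcey limit has to our knowledge been proved only for complex Gaussian entries \citep{HHNb}.

The present paper proves both predictions at regular edges and cusps, for bounded $A_n$ and $B_n$ and for real or complex entries with all moments. We do not treat the bulk, or points where a denominator in \eqref{eq:MP} degenerates.

The proof starts from the quantities $P_j$ that appear in Li's formulas for the derivatives of $x$. They are the power sums of the numbers $\theta_k=u_k/(1+u_km)$, where the $u_k$ are the eigenvalues of $A_n$. The expectation of a local statistic is a symmetric function of the $\theta_k$, and each derivative of this function gains a factor $n^{-1/3}$ at an edge and $n^{-1/4}$ at a cusp. It therefore sees only the first three, or four, power sums. A Gaussian Wigner matrix acts like a contribution to $P_2$ alone. We move the $\theta_k$ so that $P_2$ decreases while the higher sums stay fixed, and compensate with a Wigner matrix. This leads to a deformed Gaussian ensemble, for which the answer is known. No local law for $W_n$ has to be proved beforehand.

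Comparison by moment matching comes from \citet{TV}. Deformations of the population spectrum were used at edges by \citet{LS} and \citet{FJ}, together with a local law and resolvent identities that are replaced here by symmetry. Replacement of entire rows is taken from \citet{PY}, and the transfer of resolvent bounds by comparison appears in \citet{TVc} and \citet{KY}.

Section \ref{sec:prelim} contains the assumptions and notation, and Section \ref{sec:main} the two theorems. Section \ref{sec:flow} extracts the Gaussian component, Section \ref{sec:entries} passes to general entries, and Section \ref{sec:proof} completes the proofs. The quoted results are collected in Appendix \ref{app:known}.

\section{Preliminary results}\label{sec:prelim}

We usually omit the subscript $n$. Let $K$ be an arbitrary fixed constant, and assume:
\begin{itemize}
\item[\textbf{C1}] The entries of $X$ are i.i.d.\ with a fixed law, $\E X_{11}=0$, $\E|X_{11}|^2=1$, and all moments are finite. Either $X,A,B$ are real ($\beta=1$), or $\E X_{11}^2=0$ ($\beta=2$).
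\item[\textbf{C2}] $A$ and $B$ are deterministic and Hermitian, $\|A\|,\|B\|\le K$, $n^{-1}\tr A^2\ge 1/K$, and $1/K\le p/n\le K$.
\item[\textbf{C3}] Either $A$ is diagonal, or $B=0$ and $A\ge I/K$.
\end{itemize}
In the second case of \textbf{C3}, the nonzero eigenvalues of $W$ are those of the sample covariance matrix $n^{-1}A^{1/2}XX^*A^{1/2}$.

We use the finite-$n$ versions of the functions of \citet{Li}. With $u_1,\dots,u_p$ the eigenvalues of $A$, put
\[
Q_j(h)=\frac1n\tr(B-h)^{-j},\qquad \theta_k(h)=\frac{u_k}{1+u_kQ_1(h)},\qquad P_j(h)=\frac1n\sum_k\theta_k(h)^j,
\]
and $x(h)=h+P_1(h)$. Differentiation gives
\begin{equation}\label{eq:derivs}
\begin{gathered}
x'=1-P_2Q_2,\qquad x''=2P_3Q_2^2-2P_2Q_3,\\
x'''=-6P_4Q_2^3+12P_3Q_2Q_3-6P_2Q_4 .
\end{gathered}
\end{equation}
A real number $h=h_n$ is \emph{regular} if
\[
|h|\le K,\qquad \dist(h,\spec B)\ge 1/K,\qquad \min_k|1+u_kQ_1(h)|\ge 1/K .
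\]
The letters $c,C$ denote positive constants independent of $n$. At a regular point, $P_2,P_4,Q_2,Q_4$ lie in $[c,C]$. The identity in the next lemma is taken from \citet{Li}.

\begin{lemma}\label{lem:third}
If $h$ is regular, $x'(h)\to0$ and $x''(h)\to0$, then for large $n$
\[
-\frac{x'''(h)}6=\frac{Q_2Q_4-Q_3^2}{Q_2^2}+\frac{P_2P_4-P_3^2}{P_2^4}+o(1)\ \ge\ c .
\]
\end{lemma}
\begin{proof}
The equality follows from \eqref{eq:derivs}. Both fractions are nonnegative. Suppose that both tend to zero along a subsequence, and pass to limiting spectral distributions. By the equality case of Cauchy--Schwarz, the limit for $(B-h)^{-1}$ is a point mass at some $\sigma\neq0$, and the limit for the $\theta_k$ charges a single nonzero point $\theta$. Now $x''\to0$ gives $\theta\sigma=1$. This is impossible, because $1-\theta_kQ_1=(1+u_kQ_1)^{-1}$ is bounded away from zero.
\end{proof}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $a\prec b$ if $|a|\le n^\epsilon b$ w.o.p.\ for every $\epsilon>0$.

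Let $d=3$ at an edge and $d=4$ at a cusp. Put $\Psi=n^{-1/d}$, and let $\eta\asymp(n\Psi)^{-1}$. Fix real numbers $x_0$ and $m_0$. The \emph{local configuration} of a Hermitian matrix with eigenvalues $\lambda_j$ and resolvent $G(z)$ is $\Pi=\sum_j\delta_{y_j}$, where $y_j=(\lambda_j-x_0)/\eta$. We write $\Pi(\phi)=\sum_j\phi(y_j)$ and
\[
\xi(w)=\sum_j\frac1{y_j-w}-n\eta m_0=\eta\big(\tr G(x_0+\eta w)-nm_0\big).
\]
Let $\eps_0$ be a sufficiently small absolute constant. For $0<\eps\le\eps_0$ put
\[
L=n^\eps,\qquad \calD=\{w:|w|\le 2L,\ \Im w\ge L^{-4}/2\}.
\]
We write $a\preceq b$, or $a=O_*(b)$, if $|a|\le CL^{C_0}b$ with an \emph{absolute} exponent $C_0$. For $w,w'\in\calD$ we have $|y_j-w'|\preceq|y_j-w|$ and $\sum_j|y_j-w'|^{-2}=\Im\xi(w')/\Im w'$. Hence
\begin{equation}\label{eq:spread}
|\xi(w)|+\sum_j|y_j-w|^{-2}\preceq|\xi(w')| .
\end{equation}

Two sequences of random configurations are \emph{equivalent} if
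\begin{equation}\label{eq:equiv}
\E e^{f(\Pi(\phi))}=(1+o(1))\,\E e^{f(\Pi'(\phi))}
\end{equation}
for all smooth real functions $\phi=\phi_n$ and $f=f_n$ such that
\[
\operatorname{supp}\phi\subset[-n^{\eps_0},n^{\eps_0}],\qquad \|\phi\|_{C^2}=O(1),\qquad \|f\|_{C^5}=O(\log n).
\]
Since $n^{-C}\le e^f\le n^C$, the complement of an event that holds w.o.p.\ is negligible in \eqref{eq:equiv}.

We approximate $\Pi(\phi)$ by
\[
S=\frac1\pi\int\phi(y)\,\Im\xi(y+\ii L^{-4})\,dy .
\]
If $\phi$ is supported in $[-L,L]$, its Poisson integral at height $L^{-4}$ differs from $\phi(y)$ by at most $CL^{-2}(1+y^2)^{-1}$. Therefore
\begin{equation}\label{eq:smooth}
|S-\Pi(\phi)|\le CL^{-2}\,\Im\xi(\ii).
\end{equation}
Finally, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\section{Eigenvalues near an edge and near a cusp}\label{sec:main}

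Let $\lambda_j$ be the eigenvalues of $W$. The Airy$_\beta$ process is the scaling limit at the upper edge of the GOE ($\beta=1$) or the GUE ($\beta=2$). Its largest point has the Tracy--Widom law $\mathrm{TW}_\beta$.

\begin{theorem}\label{thm:edge}
Assume \textbf{C1}--\textbf{C3}. Let $h$ be regular, with $x'(h)=0$ and $|x''(h)|\ge1/K$. Put $x_0=x(h)$ and, with the real cube root,
\[
\kappa=\big(2Q_2(h)^2/x''(h)\big)^{1/3}.
\]
Then the point process of the numbers $\kappa n^{2/3}(\lambda_j-x_0)$ converges in distribution to the Airy$_\beta$ process. For a sufficiently small constant $c>0$,
\[
\max_{j:\,|\lambda_j-x_0|\le c}\kappa n^{2/3}(\lambda_j-x_0)\Longrightarrow \mathrm{TW}_\beta .
\]
If moreover $h>\lambda_{\max}(B)$ and $1+u_kQ_1(h)>0$ for all $k$, then $\kappa n^{2/3}(\lambda_{\max}(W)-x_0)\Rightarrow\mathrm{TW}_\beta$.
\end{theorem}

The Pearcey process with parameter $\alpha$ is the determinantal process with kernel
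\[
\frac1{(2\pi\ii)^2}\int_\Xi dz\int_{-\ii\infty}^{\ii\infty}dw\,
\frac{\exp(-w^4/4+\alpha w^2/2-yw+z^4/4-\alpha z^2/2+xz)}{w-z}.
\]
Here $\Xi$ consists of the rays from $\pm\infty e^{\ii\pi/4}$ to $0$ and from $0$ to $\pm\infty e^{-\ii\pi/4}$. Let $\varrho^{(2)}_{k,\alpha}$ be its $k$-point correlation measure. Let $\varrho^{(1)}_{k,\alpha}$ be the real counterpart, which \citet{CEKS} construct as the cusp limit of the deformed GOE.

\begin{theorem}\label{thm:cusp}
Assume \textbf{C1}--\textbf{C3}. Let $h$ be regular, with $x'(h)=O(n^{-1/2})$ and $x''(h)=o(n^{-1/4})$. Put $x_0=x(h)$,
\[
\kappa=\Big(\frac{6Q_2(h)^3}{|x'''(h)|}\Big)^{1/4},\qquad \alpha_n=\frac{\sqrt n\,\kappa^2x'(h)}{Q_2(h)},
\]
and suppose that $\alpha_n\to\alpha$. Then, for every $k$, the $k$-point correlation measure of the numbers $\kappa n^{3/4}(\lambda_j-x_0)$ converges vaguely to $\varrho^{(\beta)}_{k,\alpha}$.
\end{theorem}

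To relate the theorems to $F$, suppose that the spectral distributions converge and that $h_0$ is regular for all large $n$. Then $x(h)$ converges uniformly to its limiting version in a complex neighborhood of $h_0$. If $h_0$ gives a square-root edge, as in Theorem 5.1 of \citet{Li}, some sequence $h_n\to h_0$ satisfies the hypotheses of Theorem \ref{thm:edge}. If $h_0$ is a cubic critical point, some sequence $h_n\to h_0$ has $x''(h_n)=0$, and the condition on $x'(h_n)$ describes the window in which a gap opens.

For example, let the eigenvalues of $A$ be $\pm1$ and those of $B$ be $\pm\sqrt{p/n}$, in equal proportions. Then $h=0$ gives a cusp at $x_0=0$ with $\alpha=0$.

\section{Extraction of a Gaussian component}\label{sec:flow}

In this section $X$ is Gaussian, so we may take $A$ and $B$ diagonal. We delete the rows with $u_k=0$; by \textbf{C2}, still $p\asymp n$. Fix a regular $h$, and put $x_0=x(h)$ and $Z=n^{-1/2}X$.

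\subsection{A family of Gaussian models}

A \emph{model} is given by $t_1,t_2\ge0$, a scale $\eta$, and invertible real diagonal matrices $M_1$, $M_2$ of sizes $n$, $p$. Write $M=\diag(M_1,M_2)$, and denote its diagonal entries by $\sigma_k$. For $r=1,2$ let
\[
\mu_{r,j}=\frac1n\tr M_r^j,\qquad q_r(v)=\frac1n\tr\big[(M_r^{-1}-v)^{-1}-M_r\big]=\sum_{j\ge1}\mu_{r,j+1}v^j .
\]
Let $H_1,H_2$ be GOE or GUE matrices with off-diagonal variance $1/n$, independent of each other and of $Z$. With $\zeta=\eta w$, put
\[
Y(w)=\begin{pmatrix}s_1-\zeta+\sqrt{t_1}H_1&Z^*\\ Z&s_2+\sqrt{t_2}H_2\end{pmatrix},\qquad
\begin{aligned}s_1&=\mu_{2,1}+t_1\mu_{1,1},\\ s_2&=\mu_{1,1}+t_2\mu_{2,1},\end{aligned}
\]
and $\calG=(M^{-1}+Y)^{-1}=(I+MY)^{-1}M$. We write $\calG_1,\calG_2$ for the diagonal blocks of $\calG$. The block $\calG_1$ is the resolvent at $x_0+\zeta$ of
\begin{equation}\label{eq:model}
\begin{gathered}
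x_0+M_1^{-1}+s_1+\sqrt{t_1}H_1-Z^*(N^{-1}+\mu_{1,1})^{-1}Z,\\
N=(M_2^{-1}+t_2\mu_{2,1}+\sqrt{t_2}H_2)^{-1}.
\end{gathered}
\end{equation}
The configuration $\Pi$ and the function $\xi$ of the model are those of this matrix, with $m_0=\mu_{1,1}$. Thus $\xi=-\ell'$, where
\[
\ell(w)=\log\det(I+MY(w))+\zeta\tr M_1 .
\]
The \emph{initial model} has $t_1=t_2=0$, $M_1=(B-h)^{-1}$ and $M_2=-\diag(\theta_k)$. For it the matrix in \eqref{eq:model} is $W$, and
\begin{equation}\label{eq:xq}
x(h+\omega)=x_0+\omega-q_2(q_1(\omega)).
\end{equation}

The following elementary lemma is proved in Appendix \ref{app:path}. The \emph{power sums} of a set $J$ of indices are $p_j=\sum_{k\in J}\sigma_k^j$.

\begin{lemma}\label{lem:path}
Let $r\in\{1,2\}$. Suppose that $d=3$, or that $d=4$ and $\mu_{r,2}\mu_{r,4}-\mu_{r,3}^2\ge c$. For every small $\delta>0$ there are disjoint groups of $d-1$ indices in block $r$, and a smooth path $M_r(\tau)$, $0\le\tau\le1$, starting at the initial $M_r$, with the following properties.
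\begin{itemize}
\item[(i)] Only the entries in the groups move. They have speed at most $C\delta$ and stay away from zero.
\item[(ii)] The power sums $p_3,\dots,p_d$ of each group are constant.
\item[(iii)] The function $t(\tau)=\mu_{r,2}(0)-\mu_{r,2}(\tau)$ is nondecreasing, and $c(\delta)\le t(1)\le C\delta^2$.
\end{itemize}
\end{lemma}

Let $r'$ denote the other block. We define a path of models by keeping $M_{r'}$ fixed and setting $t_r=0$ and $t_{r'}=t(\tau)$. If $r=2$, we keep $\eta$ fixed. The case $r=1$ is used only for $d=4$, and there we keep $\eta\mu_{1,2}$ fixed.

\begin{proposition}\label{prop:flow}
Let $\delta$ be a small constant. If $\xi(\ii)\prec1$ at $\tau=1$, then $\xi(\ii)\prec1$ at $\tau=0$, and the configurations at $\tau=0$ and $\tau=1$ are equivalent.
\end{proposition}

\subsection{Removing finitely many indices}

Along the path, $\|\sqrt{t_2}H_2\|\le C\delta$ w.o.p. Under such a bound, $N$ is within $O(\delta)$ of the initial $M_2$. Then $(N^{-1}+\mu_{1,1})^{-1}=(I+\mu_{1,1}N)^{-1}N$ is bounded, since initially $(I+\mu_{1,1}M_2)^{-1}=I+Q_1A$. Lemma \ref{lem:stable}, applied to $(M_2^{-1}-v)^{-1}$ and $\sqrt{t_2}H_2$, gives for real $|v|\le c$
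\begin{equation}\label{eq:N}
\frac1n\tr\big(N^{-1}-v+t_2q_2(v)\big)^{-1}-\mu_{2,1}-q_2(v)\prec\frac1n .
\end{equation}

Let $J$ be a set of boundedly many indices in a block $r$ with $t_r=0$. A superscript $\circ$ means that $\sigma_k$ is set to $0$ for $k\in J$, with $Y$ unchanged. In \eqref{eq:model} this removes $|J|$ rank-one terms if $r=2$, and passes to a principal minor if $r=1$. By interlacing,
\begin{equation}\label{eq:interlace}
|\xi(\ii)-\xi^\circ(\ii)|\le C .
\end{equation}
For $k\in J$ let $g_k$ be the part of the $k$th column of $Y$ that lies in block $r'$. These Gaussian vectors are i.i.d.\ and independent of $\calG^\circ$. Let $y=s_1-\zeta$ if $r=1$, and $y=s_2$ if $r=2$. Define
\[
R_{kl}=y\delta_{kl}-g_k^*\calG^\circ_{r'}g_l,\qquad k,l\in J .
\]
With $M_J=\diag(\sigma_k)_{k\in J}$, Schur's formulas give
\begin{equation}\label{eq:schur}
\ell=\ell^\circ+\log\det(I+M_JR)+\mathbf 1_{r=1}\,\zeta\tr M_J,\qquad \calG|_{J\times J}=(I+M_JR)^{-1}M_J .
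\end{equation}

\begin{lemma}\label{lem:R}
For each constant $C$, w.o.p.\ the bound $|\xi^\circ(\ii)|\le CL$ implies $\sup_{w\in\calD}\|R\|\preceq\Psi$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:quad} and a net in $w$, it suffices to show that
\begin{equation}\label{eq:need}
y-n^{-1}\tr\calG^\circ_{r'}\preceq\Psi,\qquad n^{-1}\|\calG^\circ_{r'}\|_F\preceq\Psi .
\end{equation}
For $r=2$ both bounds follow from \eqref{eq:spread}.

Let $r=1$. Condition on $H_2$ and rotate block 2 so that $N$ is diagonal. The model then has the form it has for $t_2=0$, with $N$ in place of $M_2$. Apply the case $r=2$ to the minor and to each pair of indices in block 2, using \eqref{eq:interlace}. By \eqref{eq:schur}, all entries of $\calG_2^\circ-N$ are $O_*(\Psi)$. By \eqref{eq:N} at $v=0$, we have $n^{-1}\tr N-s_1\prec1/n$. Since $\zeta\preceq\Psi$, this proves \eqref{eq:need}.
\end{proof}

\begin{lemma}\label{lem:iso}
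If $\xi(\ii)\prec1$ in the initial model, then $v^*(\calG_r(\ii)-M_r)v'\prec\Psi$ for $r=1,2$, uniformly over deterministic unit vectors $v,v'$.
\end{lemma}
\begin{proof}
Since $\eps$ is arbitrary, \eqref{eq:interlace}, \eqref{eq:schur} and Lemma \ref{lem:R} show that every entry of $\calG_r-M_r$ is $\prec\Psi$. This bounds the contribution of the diagonal. The law of $\calG$ is invariant under conjugation by a diagonal matrix of signs. So the remaining contribution has the law of $\sum_{k\ne l}e_ke_l\bar v_kv'_l\calG_{kl}$, with independent random signs $e_k$. Apply Lemma \ref{lem:quad} to these signs.
\end{proof}

\subsection{Proof of Proposition \ref{prop:flow}}

Let $f$ and $\phi$ be as in \eqref{eq:equiv}, with $\phi$ supported in $[-L,L]$, and put
\[
\Phi=\exp\big\{\chi(|\xi(\ii)|^2/L^2)\,f(S)\big\}.
\]
We regard $\Phi$ as a functional of $\ell$, with differential $D\Phi$. It ignores additive constants. By Cauchy's estimates, its derivatives of order at most five with respect to the supremum norm on $\calD$ are $O_*(\Phi)$. We shall prove that
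\begin{equation}\label{eq:gronwall}
\frac{d}{d\tau}\E\Phi\preceq n\Psi^{d+1}\,\E\Phi=\Psi\,\E\Phi .
\end{equation}
Then $\E\Phi$ changes by a factor $1+o(1)$ along the path. The choice $f\equiv-D\log n$ gives $\mathbb P(|\xi(\ii)|>2L)\le3n^{-D}$ at $\tau=0$, so $\xi(\ii)\prec1$ there. The cutoff thus equals $1$ w.o.p.\ at both ends, and \eqref{eq:smooth} with $\eps=\eps_0$ yields \eqref{eq:equiv}.

If $r=1$, we include in $\E$ a smooth cutoff in $\sqrt{t_2}H_2$ that equals $1$ w.o.p.\ and restricts its norm to $O(\delta)$. The terms in which this cutoff is differentiated are negligible. In both cases, the first two derivatives of $\Phi$ at the points of the path are bounded by polynomials in $n$ and the Gaussian variables. We may therefore differentiate under $\E$ and ignore complements of events that hold w.o.p.

Write $s=s_{r'}$, $t=t_{r'}$ and $\partial_k=\partial/\partial\sigma_k$. In partial derivatives, the $\sigma_k$, $s$, $t$ and $\eta$ are independent variables. Put $\rho_k=\partial_k\log\det(I+MY)$ and $\mathcal E=\Psi^{d+1}\E\Phi$.

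\medskip\noindent\emph{Step 1: two additional indices.}
Enlarge block $r$ by indices $a,b$, with new Gaussian vectors $g_a,g_b$ and with $\sigma_a=\sigma_b=0$. This does not change $\ell$. Define
\[
T_1=\partial_a\E\Phi,\qquad T_2=\tfrac12(\partial_a^2-\partial_a\partial_b)\E\Phi .
\]
A nonzero $\sigma_a$ multiplies $\det(I+MY)$ by $1+\sigma_ay$, and adds
\[
-\frac{\sigma_a}{1+\sigma_ay}\,g_ag_a^*=(-\sigma_a+\sigma_a^2y-\cdots)\,g_ag_a^*
\]
to the diagonal block $r'$ of $Y$. The same holds for $b$. Since $y+\mathbf 1_{r=1}\zeta=s_r$, we have $\partial_a\ell=s_r-g_a^*\calG_{r'}g_a$, and the constant $s_r$ plays no role. Let $\Phi''$ be the Hessian of $\Phi$ with respect to that block of $Y$. Then
\begin{align*}
T_1&=-\E\,D\Phi[g_a^*\calG_{r'}g_a],\\
T_2&=\tfrac12\E\,\Phi''[g_ag_a^*,\,g_ag_a^*-g_bg_b^*]+\E\,D\Phi[y\,g_a^*\calG_{r'}g_a-y^2/2].
\end{align*}
The matrix $g_ag_a^*$ has mean $I/n$, and its covariance is $1/n$ times that of $H_{r'}$. By the heat equation, the first term of $T_2$ is $n^{-1}\partial_t\E\Phi$.

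For $r=1$, the relation $\rho_a=y-g_a^*\calG_2g_a$ gives
\[
y\,g_a^*\calG_2g_a-y^2/2=s_1g_a^*\calG_2g_a+\zeta\rho_a+\zeta^2/2-s_1^2/2,
\]
and here $\zeta^2\preceq\Psi^6$. Put $U_k=\E\,D\Phi[\zeta\rho_k]$. In both cases we obtain
\begin{equation}\label{eq:T}
T_1=-\frac1n\partial_s\E\Phi,\qquad T_2=\frac1n(\partial_t+s_r\partial_s)\E\Phi+\mathbf 1_{r=1}U_a+O_*(\mathcal E).
\end{equation}

\medskip\noindent\emph{Step 2: symmetry.}
Let $J$ consist of one group together with $a$ and $b$. Let $\Omega$ be the event that $|\xi^\circ(\ii)|\le3L$ and that the bound on $R$ in Lemma \ref{lem:R} holds. If $|\xi^\circ(\ii)|>3L$, then by \eqref{eq:interlace} all derivatives of $\Phi$ vanish at the current point of the path. So the first two derivatives of $\E\Phi$ at this point agree with those of $\E[\Phi\mathbf 1_\Omega]$ up to negligible errors.

The event $\Omega$ does not depend on $M_J$ and is invariant under permutations of $(g_k)_{k\in J}$. By \eqref{eq:schur}, $\E[\Phi\mathbf 1_\Omega]$ is therefore a \emph{symmetric} function of $(\sigma_k)_{k\in J}$.

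On $\Omega$, for $M_J$ in any bounded set, the derivatives of $\ell$ of order $j\ge1$ in these variables are $O_*(\Psi^j)$. Hence $\Phi$ varies only by a factor $1+o(1)$, and its derivatives of order $d+1$ are $O_*(\Psi^{d+1}\Phi)$. Taylor's formula at $M_J=0$ now writes $\E[\Phi\mathbf 1_\Omega]$ as a symmetric polynomial of degree at most $d$, plus a remainder of $C^2$ norm $O_*(\mathcal E)$.

Such a polynomial is a polynomial $\mathcal F(p_1,\dots,p_d)$ in the power sums of $J$. At $\sigma_a=\sigma_b=0$,
\[
\partial_a\mathcal F=\frac{\partial\mathcal F}{\partial p_1},\qquad \tfrac12(\partial_a^2-\partial_a\partial_b)\mathcal F=\frac{\partial\mathcal F}{\partial p_2}.
\]
Since $p_3,\dots,p_d$ are constant along the path,
\[
\sum_{k\in J}\dot\sigma_k\,\partial_k\E\Phi=\dot p_1T_1+\dot p_2T_2+O_*(\mathcal E).
\]
The numbers $T_1,T_2$ do not depend on the group. Summing over the groups gives
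\begin{equation}\label{eq:sym}
\sum_k\dot\sigma_k\,\partial_k\E\Phi=n\dot\mu_{r,1}T_1+n\dot\mu_{r,2}T_2+O_*(n\mathcal E).
\end{equation}

\medskip\noindent\emph{Step 3: the change of scale when $r=1$.}
For $k$ in block 1 we have $\calG_{kk}=\sigma_k-\sigma_k^2\rho_k$. Hence
\[
\eta\,\partial_\eta\ell=-\zeta\tr(\calG_1-M_1)=\zeta\sum_{k\text{ in block }1}\sigma_k^2\rho_k .
\]
Take $J=\{k,a\}$ and define $\Omega$ as before. On $\Omega$, for $l\in J$,
\[
D\Phi(\ell)[\zeta\rho_l]=D\Phi(\ell^\circ)[\zeta R_{ll}]+O_*(\eta\Psi^2\Phi).
\]
By exchangeability, the main term has the same expectation on $\Omega$ for $l=k$ and $l=a$. Since $\eta\Psi^2\asymp\Psi^5$, we get $U_k=U_a+O_*(\mathcal E)$, and so
\begin{equation}\label{eq:dil}
\eta\,\partial_\eta\E\Phi=n\mu_{1,2}U_a+O_*(n\mathcal E).
\end{equation}

\medskip\noindent\emph{Step 4: cancellation.}
Along the path, $s_r=\mu_{r',1}$ is constant, $\dot t=-\dot\mu_{r,2}$, and $\dot s=\dot\mu_{r,1}+\dot t s_r$. By \eqref{eq:T} and \eqref{eq:sym},
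\[
\Big(\sum_k\dot\sigma_k\partial_k+\dot s\,\partial_s+\dot t\,\partial_t\Big)\E\Phi=\mathbf 1_{r=1}\,n\dot\mu_{1,2}U_a+O_*(n\mathcal E).
\]
For $r=2$ this is \eqref{eq:gronwall}. For $r=1$ we must add $\dot\eta\,\partial_\eta\E\Phi$. By \eqref{eq:dil} it cancels the remaining term, because $\dot\eta/\eta=-\dot\mu_{1,2}/\mu_{1,2}$. \qed

\section{Replacement of the entries}\label{sec:entries}

To cover both cases of \textbf{C3}, we consider in this section a matrix
\[
B+\frac1n\sum_k u_k\,T\mathbf x_k\mathbf x_k^*T^*
\]
of dimension $\asymp n$ with $O(n)$ summands. The vectors $\mathbf x_k$ are independent, with entries as in \textbf{C1}, and $|u_k|,\|T\|,\|T^{-1}\|\le C$. Let $G$ be the resolvent, $\widetilde G=T^*GT$, and $z_0=x_0+\ii\eta$.

\begin{proposition}\label{prop:entries}
Let $\Gamma$ be deterministic and Hermitian with $\|\Gamma\|\le C$, and suppose that $\bar m=n^{-1}\tr\Gamma$ satisfies $|1+u_k\bar m|\ge c$ for all $k$. If
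\[
\max_{a,b}|(\widetilde G(z_0)-\Gamma)_{ab}|\prec\Psi
\]
for Gaussian entries, then the local configurations for general and for Gaussian entries are equivalent.
\end{proposition}

\begin{proof}
Put $\Lambda=n^{-1/8}$ and $q=\lceil1/\eps\rceil$. Define
\[
\widetilde\xi=\eta\tr(\widetilde G(z_0)-\Gamma),\qquad V=\Lambda^{-1}(\widetilde G(z_0)-\Gamma),\qquad \|V\|_{2q}^{2q}=\sum_{a,b}|V_{ab}|^{2q},
\]
\[
\Phi=\exp\big\{\chi(|\widetilde\xi|^2/L^2)\,\chi(\|V\|_{2q}^{2q})\,f(S)\big\}.
\]
For Gaussian entries both cutoffs equal $1$ w.o.p. We claim that replacing one vector $\mathbf x=\mathbf x_k$ by a Gaussian vector changes the conditional expectation of $\Phi$, given the other vectors, by a factor $1+O_*(n^{-9/8})$.

Granting this, $\E\Phi$ changes by a factor $1+o(1)$ when all vectors are replaced. The choice $f\equiv-D\log n$ then shows that $\widetilde\xi\prec1$ for general entries. The same choice, with $2\|V\|_{2q}^{2q}$ in the second cutoff, shows that $\|V\|_{2q}\le1$ w.o.p. Since $\Im\xi(\ii)\le C\Im\widetilde\xi$, the proposition follows from \eqref{eq:smooth}.

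To prove the claim, let $\circ$ denote removal of the $k$th summand. Put $\theta=u_k/(1+u_k\bar m)$ and $\Delta(z)=n^{-1}\mathbf x^*\widetilde G^\circ(z)\mathbf x-\bar m$. Then
\begin{equation}\label{eq:SM}
G-G^\circ=-\frac{\theta}{1+\theta\Delta}\cdot\frac1n\,G^\circ T\mathbf x\mathbf x^*T^*G^\circ .
\end{equation}
Below, $z$ ranges over $x_0+\eta\calD$.

By Lemma \ref{lem:quad}, $|\widetilde\xi-\widetilde\xi^\circ|\le C$. So if $|\widetilde\xi^\circ|>3L$, then $\Phi=1$ for every $\mathbf x$. Assume $|\widetilde\xi^\circ|\le3L$. The resolvent identity and the bound $\|G^\circ(z)v\|\preceq\|G^\circ(z_0)v\|$ give
\[
\|G^\circ(z)\|_F\preceq1/\eta,\qquad n^{-1}\tr\widetilde G^\circ(z)-\bar m\preceq\Psi .
\]
Also, for the coordinate vectors $\mathbf e_a$,
\begin{equation}\label{eq:ward}
\eta\|G^\circ(z)T\mathbf e_a\|^2\preceq\Im\widetilde G^\circ_{aa}(z_0)\le\Lambda\|V^\circ\|_{2q}.
\end{equation}
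By \eqref{eq:SM}, Lemma \ref{lem:quad} and $n^{1/q}\le L$, it follows that w.o.p.
\[
|\Delta(z)|+|\widetilde\xi-\widetilde\xi^\circ|+|S-S^\circ|\preceq\Psi,\qquad \|V-V^\circ\|_{2q}\preceq\Psi\|V^\circ\|_{2q}.
\]
If $\|V^\circ\|_{2q}^{2q}>3$, then $\Phi=1$ w.o.p.\ for both laws of $\mathbf x$. So assume also $\|V^\circ\|_{2q}^{2q}\le3$.

Expand $\Phi$ in the increments of $\widetilde\xi$, $S$ and $V$, and expand $(1+\theta\Delta)^{-1}$ in $\Delta$, to total degree four. By H\"older's inequality, $\sum_{a,b}|V_{ab}|^{2q-j}\preceq1$ for $j\le5$ when $\|V\|_{2q}^{2q}\le4$. Hence the remainder is w.o.p.\ $O_*(\Psi^5\Phi^\circ)$. The polynomial is $\Phi^\circ$ plus a linear combination of products, whose coefficients have total absolute mass $O_*(\Phi^\circ)$. Each product has the form
\[
\prod_{l=1}^j n^{-1}\mathbf x^*K_l\mathbf x,\qquad j\le4 .
\]
Up to adjoints, each $K_l$ is one of
\[
\widetilde G^\circ(z),\qquad \eta\,T^*G^\circ(z)E\,G^\circ(z)T\ \ (E=I\text{ or }TT^*),\qquad \Lambda^{-1}\widetilde G^\circ(z_0)\mathbf e_b\mathbf e_a^*\widetilde G^\circ(z_0),
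\]
and at least one factor in each product is of the second or third kind.

By \eqref{eq:ward}, matrices of the first kind have entries $O(1)$, and those of the second kind have entries $O_*(\Lambda)$. Those of the third kind have entries $O(\Lambda^{-1})$. Their entries are $O(\Lambda)$ outside $O(\Lambda^{-2})$ rows and columns, since each row of $\Gamma$ has $O(\Lambda^{-2})$ entries exceeding $\Lambda$ in modulus.

The moment--cumulant formula writes the expectation of a product as a sum over partitions of its $2j$ indices into blocks of size at least two. The pairings contribute equally for the two laws. Every other partition has at most $j-1$ blocks. Separating the terms in which an index hits an exceptional row or column, its contribution is
\[
O_*\big(n^{-1}\Lambda+n^{-2}\Lambda^{-2}\Lambda^{-4}\big)=O_*(n^{-9/8}).
\]
Since $\Psi^5\le n^{-5/4}$ and $\Phi=(1+o(1))\Phi^\circ$ w.o.p., the claim follows.
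\end{proof}

\section{Proof of Theorems \ref{thm:edge} and \ref{thm:cusp}}\label{sec:proof}

We treat right edges, where $x''(h)>0$. Left edges are handled in the same way after reflecting the configuration. For regular $h$ and $x_0=x(h)$ we prove three assertions.
\begin{itemize}
\item[(E)] In the setting of Theorem \ref{thm:edge}, let $d=3$ and $\eta=1/(\kappa n^{2/3})$. Let $\phi\ge0$ be smooth,, zero near $-\infty$ and constant near $+\infty$. Then $\sum_j\phi(y_j)\chi(2y_j/n^{\eps_0})$ converges in law to the sum of $\phi$ over the Airy$_\beta$ process.
\item[(G)] Suppose that $x'(h)\ge n^{-1/3+\eps_0/4}$, and that $x_0\ge c$ if $A$ is not diagonal. Let $d=3$ and $\eta=n^{-2/3}$. Then each fixed bounded interval is w.o.p.\ free of points of $\Pi$.
\item[(C)] In the setting of Theorem \ref{thm:cusp}, let $d=4$ and $\eta=1/(\kappa n^{3/4})$. For nonnegative $\phi\in C_c^\infty$, all moments of $\Pi(\phi)$ converge to those given by the measures $\varrho^{(\beta)}_{k,\alpha}$.
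\end{itemize}
Each conclusion passes to an equivalent configuration. For (E), use fixed $f$ in \eqref{eq:equiv}. For (G), use $f(y)=-D\log n\,\chi(2y)$. For (C), let $f(y)=\log(1+y^k)$ on $[0,n^2]$.

The assertions concern arbitrary sequences of data, so they hold uniformly over data that obey the same bounds. We use this when we condition on an event that holds w.o.p.\ and when we take union bounds.

\subsection{Gaussian entries}\label{sec:gauss}

Let $X$ be Gaussian. In case (C), assume for now that $P_2P_4-P_3^2\ge c$. We prove the assertions together with the bound $\xi(\ii)\prec1$.

Follow the path with $r=2$. A hat marks the value at $\tau=1$, and $t=t(1)\ge c$. By Proposition \ref{prop:flow} it suffices to treat the final matrix
\[
B'+\sqrt tH_1,\qquad B'=x_0+M_1^{-1}+\hat\mu_{2,1}+tm_0-Z^*(\hat M_2^{-1}+m_0)^{-1}Z ,
\]
where $m_0=Q_1(h)$. The matrix $B'$ is independent of $H_1$ and is bounded w.o.p. Let $m_{B'}$ be its empirical Stieltjes transform.

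For small real $\omega$, apply Lemma \ref{lem:stable} to the off-diagonal blocks of $Y$ and the matrix
\[
\diag\big((M_1^{-1}-\omega)^{-1},\ (\hat M_2^{-1}-q_1(\omega))^{-1}\big).
\]
Its hypothesis holds because $Q_2(P_2-t)=1-x'(h)-tQ_2\le1-c$. The first block of the resulting inverse is $(B'-h'(\omega))^{-1}$, where
\[
h'(\omega)=x_0+tm_0+\omega-\hat q_2(q_1(\omega)),\qquad \frac{dh'}{d\omega}\ge c .
\]
Write $h_*=h'(0)$. Using a net in $\omega$, we find that w.o.p.\ $\dist(h_*,\spec B')\ge c$, and that
\[
\sup_{|\omega|\le c}\big|m_{B'}(h'(\omega))-m_0-q_1(\omega)\big|\prec1/n .
\]
All derivatives of this difference are bounded. By interpolation, the first three are w.o.p.\ $O(n^{-0.9})$. We condition on such a $B'$.

Let $\nu$ and $h_\nu$ be as in Theorem \ref{thm:known}, and put $\mathsf x(v)=v-tm_{B'}(v)$, so that $\mathsf x(h_\nu(z))=z$. Lemma \ref{lem:path} gives $\hat q_2(v)+tv=q_2(v)+O(v^d)$. By \eqref{eq:xq}, the pairs of functions
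\begin{equation}\label{eq:jets}
\big(\mathsf x(h'(\omega)),\,m_{B'}(h'(\omega))\big)\quad\text{and}\quad\big(x(h+\omega),\,Q_1(h+\omega)\big)
\end{equation}
have the same Taylor coefficients at $\omega=0$ through order $d-1$, up to $O(n^{-0.9})$.

We next verify the hypothesis of Theorem \ref{thm:known}. Let $\mathcal B'$ be the spectral distribution of $B'$, let $z\in\mathbb C^+$ be bounded, and put $v=h_\nu(z)$. Taking imaginary parts in $\mathsf x(v)=z$ gives $t\int|b-v|^{-2}d\mathcal B'(b)<1$. Hence $v$ is bounded, and
\begin{align}
\Re\frac{z-\mathsf x(h_*)}{v-h_*}&=1-t\,\Re\int\frac{d\mathcal B'(b)}{(b-v)(b-h_*)}\notag\\
&\ge\frac{\mathsf x'(h_*)}2+\frac t2\int\Big|\frac1{b-v}-\frac1{b-h_*}\Big|^2d\mathcal B'(b)\notag\\
&\ge\frac{\mathsf x'(h_*)}2+c|v-h_*|^2 .\label{eq:holder}
\end{align}
In all three cases $\mathsf x'(h_*)\ge-Cn^{-1/2}$. So $|h_\nu(z)-h_*|\le C(|z-x_0|^{1/3}+n^{-1/4})$, and the hypothesis holds near $x_0$.

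At $z=x_0+\ii L\eta$ we have $|h_\nu(z)-h_*|\le CL\Psi$. In case (C) this is the bound just proved. In case (G) it follows from \eqref{eq:holder}. In case (E) it follows from Taylor's formula and $|\mathsf x''(h_*)|\ge c$. The local law in Theorem \ref{thm:known}(a) now gives $\xi(\ii L)\preceq1$ w.o.p. By \eqref{eq:spread}, and since $\eps$ is arbitrary, $\xi(\ii)\prec1$.

It remains to read the shape of $\nu$ from \eqref{eq:jets}. Recall that $\mathsf x$ maps real intervals on which $\mathsf x'>0$ into the complement of the support of $\nu$ \citep{Biane}.

In case (G), the distance from $x_0$ to the support is therefore at least $c\,\mathsf x'(h_*)^2\ge cn^{-2/3+\eps_0/2}$. Theorem \ref{thm:known}(a) gives (G).

In case (E), $\mathsf x$ has a nondegenerate local minimum within $O(n^{-0.9})$ of $h_*$. Thus $\nu$ has a right edge $E=x_0+O(n^{-0.9})$, followed by a gap of length at least $c$. Near it,
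\[
z-E=(\kappa^{-3}+o(1))\,(m_\nu(z)-m_\nu(E))^2 .
\]
Theorem \ref{thm:known}(b), with slope $\kappa+o(1)$, gives (E).

In case (C), put $U=n^{1/4}(m_\nu(z)-m_0)/\kappa$. For $z-x_0=o(1)$,
\[
\kappa n^{3/4}(z-x_0)=\alpha U-U^3+o(1+|U|^3).
\]
The solution in $\mathbb C^+$ of $y=\alpha U-U^3$ has imaginary part asymptotic to $\frac{\sqrt3}2|y|^{1/3}$ for large real $y$. If $\alpha>0$, this imaginary part vanishes on a centered interval of length $4(\alpha/3)^{3/2}$. If $\alpha\le0$, it has its minimum $\sqrt{-\alpha}$ at $y=0$. So $\nu$ has a cusp point at $x_0+o(n^{-3/4})$, with slope $\kappa+o(1)$ and parameter $\alpha+o(1)$. Theorem \ref{thm:known}(c) gives (C).

\subsection{Cusps with nearly equal $\theta_k$}

Passing to subsequences, it remains to treat (C) for Gaussian $X$ when $P_2P_4-P_3^2\to0$. This includes $A=I$. By Lemma \ref{lem:third}, $Q_2Q_4-Q_3^2\ge c$, so we may follow the path with $r=1$. Again hats mark values at $\tau=1$, and $t=t(1)$.

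Condition on $H_2$. The final matrix is $\hat B+Z^*\hat AZ$, with
\[
\hat B=h+\hat M_1^{-1},\qquad \hat A=-(N^{-1}+\hat\mu_{1,1})^{-1}.
\]
W.o.p.\ it satisfies \textbf{C2}, and $h$ is regular for it, with a larger $K$. Its numbers $\theta_k$ are the eigenvalues of $-N$. We show that Section \ref{sec:gauss} applies to it. As above, \eqref{eq:N} also holds for the first three derivatives, with errors $O(n^{-0.9})$ that we suppress.

Write $q_2^{-1}(y)=a_1y+a_2y^2+a_3y^3+\cdots$. Inversion of the series gives
\[
a_1=\frac1{P_2},\qquad a_2^2=\frac{P_3^2}{P_2^6},\qquad a_2^2-a_1a_3=\frac{P_2P_4-P_3^2}{P_2^6}.
\]
By \eqref{eq:N}, the corresponding series for $N$ is $q_2^{-1}(y)-ty$. Since $tP_2\le1/2$ for small $\delta$,
\[
\frac{\hat P_2\hat P_4-\hat P_3^2}{\hat P_2^6}=(1-tP_2)(a_2^2-a_1a_3)+tP_2a_2^2\ \ge\ \frac{tP_4}{P_2^4}\ \ge\ c .
\]

Next, \eqref{eq:N} shows that $\hat x(h+\omega)-x_0=\omega-q_2(v)$, where
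\[
v-tq_2(v)=\hat q_1(\omega)=q_1(\omega)-t\omega+O(\omega^4).
\]
Thus $v=q_1(\omega)-t(\hat x(h+\omega)-x_0)+O(\omega^4)$. Put $\vartheta=1-tP_2$. Comparison with \eqref{eq:xq} gives
\[
\hat x(h+\omega)-x_0=\big(\vartheta^{-1}+O(\omega)\big)\big(x(h+\omega)-x_0\big)+O(\omega^4),
\]
with analytic error terms. At $h$ we therefore have
\[
\hat x'=x'/\vartheta,\qquad \hat x''=o(n^{-1/4}),\qquad \hat x'''=x'''/\vartheta+o(1).
\]
Also $\hat Q_2=Q_2-t=\vartheta Q_2+o(1)$, since $P_2Q_2\to1$. It follows that $\hat\kappa=\vartheta\kappa+o(1)$ and $\hat\alpha_n=\alpha_n+o(1)$, while
\[
\hat\eta=\eta Q_2/\hat Q_2=(1+o(1))/(\hat\kappa n^{3/4}).
\]
Section \ref{sec:gauss} thus gives (C) and $\xi(\ii)\prec1$ at $\tau=1$. The shift of the center by $O(n^{-0.9})$ and the factor $1+o(1)$ in the scale affect neither the limit nor, by \eqref{eq:spread}, the bound on $\xi$. Proposition \ref{prop:flow} transfers both to $\tau=0$.

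\subsection{General entries}

If $A$ is diagonal, apply Proposition \ref{prop:entries} with $T=I$, with the columns of $X^*$ as the $\mathbf x_k$, and with $\Gamma=(B-h)^{-1}$. Its hypothesis follows from Lemma \ref{lem:iso} with $r=1$.

In the second case of \textbf{C3}, direct computation gives
\[
x(h)=hx'(h)+\frac{h^2}n\sum_k\frac{u_k}{(h-u_k)^2}.
\]
So $x_0\ge c$ in (E) and (C) as well as in (G), and zero eigenvalues play no role. Apply Proposition \ref{prop:entries} to $n^{-1}A^{1/2}XX^*A^{1/2}$, with $T=A^{1/2}$ and all weights equal to $1$. For Gaussian entries, Schur's formula gives $\calG_2=z\widetilde G(z)$ in the eigenbasis of $A$. Lemma \ref{lem:iso} with $r=2$ therefore yields the hypothesis for
\[
\Gamma=-x_0^{-1}A(I+Q_1A)^{-1}.
\]
Here $1+\bar m=h/x_0$ is bounded away from zero, because $h$ is regular and $B=0$.

Assertions (E), (G) and (C) now hold under \textbf{C1}--\textbf{C3}. By polarization, (C) gives vague convergence of all moment measures, and hence of the correlation measures. This proves Theorem \ref{thm:cusp}.

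Assertion (E) gives the convergence of the point process in Theorem \ref{thm:edge}. Assertion (G) applies, with a larger $K$, at every point of $[h+Cn^{-1/3+\eps_0/4},h+c]$. By a union bound, w.o.p.\ there is no eigenvalue in $[x_0+Cn^{-2/3+\eps_0/2},x_0+c]$. Applying (E) to approximations of the indicator of a half-line gives the Tracy--Widom limit.

Under the last hypothesis of Theorem \ref{thm:edge}, $Q_1$ is negative and increases to $0$ on $[h,\infty)$. All points in a bounded part of this half-line are then regular with a common constant. Moreover,
\[
1-x'=\frac{Q_2}{Q_1^2}\cdot\frac1n\sum_k\Big(\frac{u_kQ_1}{1+u_kQ_1}\Big)^2 .
\]
Both factors are nonincreasing there, the first because $Q_1Q_3\ge Q_2^2$. So $x'$ is nondecreasing, and (G) excludes eigenvalues from $[x_0+c,C]$ for any constant $C$. Since $\|W\|\le C$ w.o.p., the proof is complete. \qed

\appendix
\section{Technical lemmas}\label{app:known}

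The first lemma is standard; see \citet{BS} and \citet{SB}.

\begin{lemma}\label{lem:quad}
Let $\mathbf x,\mathbf x'$ be independent vectors of length $O(n)$ with independent standardized entries having uniformly bounded moments of each order. For deterministic $E$ and $v$,
\[
\mathbf x^*E\mathbf x-\tr E\prec\|E\|_F,\qquad \mathbf x^*E\mathbf x'\prec\|E\|_F,\qquad v^*\mathbf x\prec\|v\| .
\]
Under \textbf{C1} and $p\asymp n$, $\|X\|\le C\sqrt n$ w.o.p. If $G,G^\circ$ are the resolvents at $z\in\mathbb C^+$ of Hermitian matrices whose difference has rank one, then $|\tr E(G-G^\circ)|\le\|E\|/\Im z$.
\end{lemma}

The next theorem specializes known results to deformed Gaussian ensembles. Part (a) is in \citet{EKS} and \citet{EHR}. Part (b) is the edge universality theorem of \citet{AEKS}. Part (c) is the main theorem of \citet{EKS} for $\beta=2$ and of \citet{CEKS} for $\beta=1$. Their estimates are uniform in the model, so we state them for sequences.

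\begin{theorem}\label{thm:known}
Let $B'$ be a deterministic Hermitian $n\times n$ matrix, real if $\beta=1$, with $\|B'\|\le C$. Let $c\le t\le C$, and let $W'=B'+\sqrt tH$, with $H$ a GOE or GUE matrix of off-diagonal variance $1/n$. Define the probability measure $\nu$ by
\[
m_\nu(z)=m_{B'}(h_\nu(z)),\qquad h_\nu(z)=z+tm_\nu(z).
\]
Let $E=O(1)$ be real, and assume that $\dist(h_\nu(z),\spec B')\ge c$ for all $z\in\mathbb C^+$ with $|\Re z-E|\le c$. Then the following hold for some $c'>0$ and every $\epsilon>0$.
\begin{itemize}
\item[(a)] W.o.p., every eigenvalue of $W'$ in $[E-c',E+c']$ is within $n^{-2/3+\epsilon}$ of the support of $\nu$. For $z=E+\ii\eta'$ with $n^{-2/3+\epsilon}\le\eta'\le1$,
\[
m_{W'}(z)-m_\nu(z)\prec(n\eta')^{-1}.
\]
This holds down to $\eta'=n^{-3/4+\epsilon}$ if $E$ is within $O(n^{-3/4})$ of a cusp point as in (c).
\item[(b)] Suppose that $E$ is a right edge of $\nu$, followed by a gap of length at least $c$, and that the density is asymptotic to $\pi^{-1}\kappa^{3/2}\sqrt{E-x}$ as $x\uparrow E$. Then, for fixed $k$, the $k$ largest eigenvalues below $E+c'$, centered at $E$ and multiplied by $\kappa n^{2/3}$, converge jointly to the $k$ largest points of the Airy$_\beta$ process.
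\item[(c)] Suppose that $E$ is a cusp point with slope $\kappa$ and parameter $\alpha_n\to\alpha$, in the following sense. The density is asymptotic to $\frac{\sqrt3}{2\pi}\kappa^{4/3}|x-E|^{1/3}$ for $n^{-3/4}\ll|x-E|\ll1$. Either $E$ is the center of a gap of length $l$, and $\alpha_n=3\sqrt n(\kappa l/4)^{2/3}$; or $E$ is a local minimum of the density of height $\rho\ge0$, and $\alpha_n=-\sqrt n(\pi\rho/\kappa)^2$. Then the correlation measures of the numbers $\kappa n^{3/4}(\lambda_j(W')-E)$ converge vaguely to $\varrho^{(\beta)}_{k,\alpha}$.
\end{itemize}
\end{theorem}

In the rest of this appendix, $\mathcal X$ is a centered Hermitian Gaussian matrix of dimension $\asymp n$. Its entries are independent up to symmetry, with variances $\Sigma_{kl}\le C/n$. No lower bound on the variances is assumed.

\begin{theorem}[\citealp{EKSslow,AEKN}]\label{thm:outside}
Let $\mathbf a$ be a real vector with bounded entries. For $\lambda\in\mathbb C^+$, let $\mathbf m(\lambda)$ be the unique solution with entries in $\mathbb C^+$ of
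\[
1/\mathbf m_k=\mathbf a_k-\lambda-(\Sigma\mathbf m)_k .
\]
Suppose that $\mathbf m$ extends analytically, with real values, to $[-c,c]$. Then w.o.p.\ $\mathcal H=\diag(\mathbf a)+\mathcal X$ has no eigenvalue in $[-c/2,c/2]$, and $\tr E(\mathcal H^{-1}-\diag\mathbf m(0))\prec\|E\|$ for deterministic $E$.
\end{theorem}

\begin{lemma}\label{lem:stable}
Let $M=\diag(\sigma)$ be real and invertible with $\|M\|\le C$. Suppose that the matrix $(|\sigma_k|\Sigma_{kl}|\sigma_l|)$ has norm at most $1-c$. Then
\[
\calG=(M^{-1}+\diag(\Sigma\sigma)+\mathcal X)^{-1}
\]
satisfies $\|\calG\|\le C$ w.o.p., and $\tr E(\calG-M)\prec\|E\|$ for deterministic $E$. The same holds if $\diag(\Sigma\sigma)$ is changed by $O(1/n)$ in norm.
\end{lemma}
\begin{proof}
Multiplying on both sides by $|M|^{1/2}$ reduces the lemma to the case $\sigma_k=\pm1$ and $\|\Sigma\|\le1-c$. Take $\mathbf a=\sigma+\Sigma\sigma$. At $\lambda=0$ the equation of Theorem \ref{thm:outside} has the solution $\sigma$, with linearization $I-\Sigma$.

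Since $0\le\Sigma_{kl}\le C/n$, the matrix $(I-\Sigma)^{-1}=I+\Sigma(I-\Sigma)^{-1}$ is bounded on $\ell^\infty$. The implicit function theorem gives a bounded analytic solution on a disc of fixed radius, real for real $\lambda$. Its derivative at $0$ is $(I-\Sigma)^{-1}\mathbf 1$, whose entries are at least $1$. So on the upper half of a smaller disc its entries lie in $\mathbb C^+$, and it coincides with $\mathbf m$. Now apply Theorem \ref{thm:outside}. The last assertion follows from the resolvent identity.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

Divide the range of the entries of $M_r$ into intervals of length $\delta$. If $d=3$, then $\mu_{r,2}\ge c$ shows that some interval, at distance at least $c$ from zero, contains at least $c\delta n$ entries. Arrange them in pairs.

If $d=4$, use
\[
\mu_{r,2}\mu_{r,4}-\mu_{r,3}^2=\frac1{2n^2}\sum_{k,l}\sigma_k^2\sigma_l^2(\sigma_k-\sigma_l)^2 .
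\]
It shows that there are two intervals, each containing at least $c\delta^2n$ entries, at distance at least $c$ from zero and from each other. Order them so that $1-a/b\ge c$ for $a$ in the first and $b$ in the second. Form triples with two entries from the first interval and one from the second.

Write a group as $(a+y/2,\,a-y/2,\,b)$ with $0\le y\le\delta$, omitting $b$ if $d=3$. At $y=0$, the Jacobian of $(p_3,p_4)$ with respect to $(a,b)$ is $24a^2b^2(b-a)$. For $d=3$ we use $\partial p_3/\partial a=6a^2$ instead. Hence the level set of $(p_3,\dots,p_d)$ through the group contains a curve parametrized by $y\in[-c,c]$. On it, $a$ and $b$ are even functions of $y$ with bounded derivatives.

Let $a_0,b_0$ be their values at $y=0$. Define a polynomial $\psi$ by $\psi(0)=0$ and
\[
\psi'(x)=2x(1-x/a_0)(1-x/b_0),
\]
where $1/b_0$ is read as $0$ if $d=3$. Since $\psi(x)-x^2$ is a combination of $x^3,\dots,x^d$, the difference $p_2-\sum_k\psi(\sigma_k)$ is constant on the curve. Since $\psi'$ vanishes at every entry of the group at $y=0$,
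\[
\frac{d^2p_2}{dy^2}(0)=\frac{\psi''(a_0)}2=-\Big(1-\frac{a_0}{b_0}\Big)\le-c .
\]
As $p_2$ is even, $-Cy\le dp_2/dy\le-cy$ on $[0,2\delta]$ for small $\delta$. In each group, increase $y$ by $\delta$ at constant speed. Then $p_2$ decreases by an amount between $c\delta^2$ and $C\delta^2$, and (i)--(iii) follow. \qed

\end{document}
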